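# Homogenization of pseudomonotone equilibrium problems that oscillate in the unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** We find the limit of equilibrium problems governed by the scalar Leray–Lions operators $-\operatorname{div}a(x/\varepsilon,u/\varepsilon,\nabla u)$. The coefficient is strictly monotone in the gradient and Lipschitz in the unknown. In its first two variables it is either periodic, or stationary with a finite range of dependence in space. We prove that the limit is governed by a deterministic maximal monotone operator, which may be multivalued even when $a$ is linear in the gradient. The result applies to hemivariational inequalities with one-sided obstacles, and it is false for general stationary ergodic coefficients. We also prove a compactness theorem for coefficients that are arbitrary in space and periodic, with vanishing period, in the unknown.

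*2020 Mathematics Subject Classification.* 35B27, 49J40, 47H05, 35R60.

*Key words and phrases.* Equilibrium problems, pseudomonotonicity, homogenization, Kato's inequality, Fitzpatrick function.

## 1. Introduction

Elliptic equations, variational inequalities and hemivariational inequalities can all be written as an equilibrium problem:

(EP) Find $u\in X$ such that $f(u,v)+\Phi(v)\ge\Phi(u)$ for all $v\in X$.

Let $(\mathrm{EP})_n$ be the same problem with data $f_n,\Phi_n$. Bogdan and Kolumbán [8] studied the following question.

(Q) If $u_n$ solves $(\mathrm{EP})_n$ and converges weakly to $u$, does $u$ solve (EP)?

Their answer is positive when $f$ is topologically pseudomonotone, $\Phi_n$ converges in the sense of Mosco, and $f_n$ is close to $f$ along the solutions. They regard (EP) as a homogenized problem and apply the result to Leray–Lions operators. However, the limit problem must be known in advance. Moreover, if it is strongly monotone, their hypotheses force strong convergence of the solutions, which is not to be expected when coefficients oscillate.

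We ask whether a homogenized problem exists when the oscillations affect the variable responsible for the lack of monotonicity, namely the unknown itself. Thus we consider

$$f_\varepsilon(u,v)=\int_\Omega a\Big(\frac x\varepsilon,\frac{u}{\varepsilon},\nabla u\Big)\cdot\nabla(v-u)\,dx. \tag{1.1}$$

The homogenization of monotone operators is classical [11], [20]. Its extensions to pseudomonotone operators [17], [21] assume a modulus of continuity in $u$ that is independent of $\varepsilon$. One can then freeze $u$ and return to the monotone case. This is impossible in (1.1), where the medium seen by a solution depends on the position of its graph at scale $\varepsilon$.

Special cases with oscillations in the unknown, linear in the gradient, were examined by Boccardo and Murat [6]. Dependence on $u/\varepsilon$ has also been treated for ordinary differential equations [22], minimum problems [9], [15], and Hamilton–Jacobi equations [18]. Problem (1.1) is in general not a minimum problem. To our knowledge, its homogenization in dimension $N\ge2$ is new already for $a(y,s,\xi)=B(y,s)\xi$ with a general periodic matrix $B$.

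We prove that, for periodic and for finitely dependent stationary coefficients that are Lipschitz in the unknown, the homogenized problem exists and is *monotone*. The monotonicity comes from an inequality of Kato type on the set where two solutions cross. In the random case, the main work is to produce solutions that do cross.

Several ingredients have known sources. The truncation behind Kato's inequality comes from uniqueness theory [5], [10]. Comparison with families of special solutions through such inequalities is used for conservation laws [3], [13]. Subadditive quantities entered stochastic homogenization in [14]. They were combined with Fitzpatrick's representation [16] in [2], and suprema over all solutions in a cube are central in [1]. Our counting argument is of the kind used for lattice animals [12].

Section 2 contains the homogenization theorem. In Subsection 3.1 we answer (Q) for hemivariational inequalities. Subsection 3.2 gives the compactness theorem. Subsection 3.3 shows that multivalued limits occur and that ergodicity alone is insufficient.

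## 2. Main result

Let $N\ge1$, $1<p<\infty$ and $q=p/(p-1)$. We consider maps $a\colon\mathbb R^N\times\mathbb R\times\mathbb R^N\to\mathbb R^N$, measurable in the first variable and continuous in the others. For fixed $\lambda,\Lambda>0$, we assume:

(A1) $|a(y,s,\xi)|\le\Lambda(1+|\xi|^{p-1})$ and $a(y,s,\xi)\cdot\xi\ge\lambda|\xi|^p-\Lambda$;

(A2) $(a(y,s,\xi)-a(y,s,\xi'))\cdot(\xi-\xi')>0$ for $\xi\ne\xi'$;

(A3) $|a(y,s,\xi)-a(y,t,\xi)|\le\Lambda|s-t|(1+|\xi|^{p-1})$.

A random coefficient is a random element of the space of measurable maps $\mathbb R^N\to C(\mathbb R\times\mathbb R^N;\mathbb R^N)$, with the topology of local convergence in measure. We suppose that all its realizations satisfy (A1)–(A3), and that:

(S) the law of $a$ is invariant under translations of $(y,s)$ by $\mathbb Z^{N+1}$;

(I) for some $\rho>0$, the restrictions of $a$ to $\{y\in U\}$ and $\{y\in V\}$ are independent whenever $\operatorname{dist}(U,V)\ge\rho$.

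No independence in $s$ is required. A deterministic $\mathbb Z^{N+1}$-periodic coefficient satisfies both conditions.

Put $a_\varepsilon(x,s,\xi)=a(x/\varepsilon,s/\varepsilon,\xi)$. Throughout, $\Omega\subset\mathbb R^N$ is a bounded open set with Lipschitz boundary. Given $\varepsilon_n\to0$ and $u_n\in W^{1,p}(\Omega)$, we denote the fluxes by
$$j_n=a_{\varepsilon_n}(x,u_n,\nabla u_n).$$
Weak convergence is understood in $W^{1,p}$ for functions and in $L^q$ for fluxes.

**Definition 2.1.** A bounded sequence $(u_n)$ in $W^{1,p}(\Omega)$ is *admissible* if $\operatorname{div}j_n=\operatorname{div}G_n+\mu_n$, where $(G_n)$ is relatively compact in $L^q(\Omega;\mathbb R^N)$ and the Radon measures $\mu_n$ have uniformly bounded total variation on each compact subset of $\Omega$.

In particular, a bounded sequence is admissible if $(\operatorname{div}j_n)$ is relatively compact in $W^{-1,q}(\Omega)$.

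**Theorem 2.2.** *Assume* (A1)–(A3), (S) *and* (I). *There is a deterministic maximal monotone operator $A\colon\mathbb R^N\rightrightarrows\mathbb R^N$, with nonempty values and*
$$|\sigma|\le C(1+|\xi|^{p-1}),\qquad \sigma\cdot\xi\ge\lambda|\xi|^p-\Lambda\qquad(\sigma\in A(\xi)), \tag{2.1}$$
*such that, almost surely, the following statements hold for every $\Omega$ and every sequence $\varepsilon_n\to0$.*

(a) *If $(u_n)$ is admissible, $u_n\rightharpoonup u$ and $j_n\rightharpoonup j$, then*
$$\liminf_n\int_\Omega j_n\cdot\nabla(u_n-u)\,dx\ge0 .$$
*If this lower limit is zero, then $j\in A(\nabla u)$ a.e.*

(b) *If $u_n\rightharpoonup u$, $j_n\rightharpoonup j$, and $(\operatorname{div}j_n)$ is relatively compact in $W^{-1,q}(\Omega)$, then $j\in A(\nabla u)$ a.e.*

(c) *If $u\in W^{1,p}(\Omega)$ and $j$ is a measurable selection of $A(\nabla u)$, then there are $u_n\in u+W^{1,p}_0(\Omega)$ such that $u_n\rightharpoonup u$ and $\operatorname{div}(j_n-j)\to0$ in $L^q(\Omega)$.*

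*No other maximal monotone operator has property* (b).

We use three known facts.

*Existence* [19], [23]. Under (A1) and (A2), the operator associated with $a$ is bounded and pseudomonotone on $W^{1,p}(\Omega)$. Hence the corresponding coercive equations on closed affine subspaces have solutions, and so do the coercive variational inequalities with a proper convex lower semicontinuous term.

*Convergence of gradients* [7]. Let $a$ be fixed and satisfy (A1) and (A2). Suppose that $v_n\rightharpoonup v$ and that $\operatorname{div}a(y,v_n,\nabla v_n)$ is the sum of a strongly convergent sequence in $W^{-1,q}$ and a bounded sequence of measures. Then $\nabla v_n\to\nabla v$ a.e. along a subsequence.

*The div–curl lemma.* Under the hypotheses of (b), $j_n\cdot\nabla u_n\to j\cdot\nabla u$ in distributions. This follows by testing $\operatorname{div}j_n$ with $\varphi(u_n-u)$, where $\varphi\in C_c^\infty(\Omega)$.

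The proof of the theorem needs five lemmas. The first is deterministic.

**Lemma 2.3.** *Let the coefficients $a_n$ satisfy* (A1), (A2), *and* (A3) *with a constant $\Lambda_n$ that may depend on $n$. Let $u_n\rightharpoonup u$ and $v_n\rightharpoonup v$. Suppose that their fluxes with respect to $a_n$ converge weakly to $j$ and $j'$ and have divergences bounded in $L^q(\Omega)$. Put $d=j-j'$.*

(i) *If $\{u=v\}$ has measure zero, then*
$$\int_{\{u>v\}}(d\cdot\nabla\varphi+\varphi\operatorname{div}d)\,dx\le0\qquad\text{for }0\le\varphi\in C_c^\infty(\Omega). \tag{2.2}$$

(ii) *Suppose that, for every $\theta\in\mathbb R$, the pair $(v+\theta,j')$ is also the limit of such a sequence. Then $d\cdot\nabla(u-v)\ge0$ a.e.*

*Proof.* Let $w_n=u_n-v_n$, let $d_n$ be the difference of the fluxes, and put $T_h(t)=\min(t^+/h,1)$. Integration by parts, (A2) and (A3) give
$$\begin{aligned}\int T_h(w_n)(d_n\cdot\nabla\varphi+\varphi\operatorname{div}d_n)&=-\frac1h\int_{\{0<w_n<h\}}\varphi\,d_n\cdot\nabla w_n\\&\le\Lambda_n\int_{\{0<w_n<h\}}\varphi\,(1+|\nabla v_n|^{p-1})|\nabla w_n|.\end{aligned}$$
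For fixed $n$, the last term tends to zero as $h\to0$. Thus (2.2) holds for $u_n,v_n,d_n$. Under the assumption of (i), $1_{\{u_n>v_n\}}\to1_{\{u>v\}}$ in $L^p$, and we may pass to the limit.

For (ii), apply (i) to $v+\theta$, which is allowed for all but countably many $\theta$. Integrate over $\theta\in(-R,R)$ and then integrate by parts in $x$. The result is
$$\int_{\{|u-v|<R\}}\varphi\,d\cdot\nabla(u-v)\,dx\ge0,$$
for all $R>0$ and $\varphi\ge0$. □

For $L\in\mathbb N$ and $k\in\mathbb Z^N$, let $Q_L=(0,L)^N$ and $Q_L^k=Lk+Q_L$. We write $v_Q$ for the mean of $v$ on $Q$, and $k\sim k'$ for unordered pairs of nearest neighbours. If $k'=k+e_i$, then
$$v_{Q_L^{k'}}-v_{Q_L^k}=L^{1-N}\int_{Q_L^k\cup Q_L^{k'}}\psi\,\partial_iv\,dy, \tag{2.3}$$
where $\psi$ is a tent function of $y_i$, with $0\le\psi\le1$ and Lipschitz constant $1/L$.

The next lemma is a law of large numbers that holds simultaneously along all slowly varying graphs.

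**Lemma 2.4.** *For $B,\delta>0$ there is $\gamma=\gamma(N,B,\delta)>0$ with the following property. Let $L\ge\rho$. For $k\in\mathbb Z^N$ and $h\in\mathbb Z$, let $Y(k,h)$ be a random variable determined by the restriction of $a$ to $\{y\in Q_L^k\}$, with $|Y(k,h)|\le B$ and $\mathbb EY(k,h)\le\overline Y$.*

*Then, almost surely, the following holds for all large $M$. If $\Gamma\subset\mathbb Z^N\cap[-M^2,M^2]^N$ is a discrete cube with $M^N$ points, and the real numbers $(t_k)_{k\in\Gamma}$ satisfy*
$$\min_k|t_k|\le M^2,\qquad\sum_{k\sim k'}|t_k-t_{k'}|\le\gamma M^N, \tag{2.4}$$
*then there are integers $h_k$ such that*
$$|h_k-t_k|\le1,\qquad M^{-N}\sum_{k\in\Gamma}Y(k,h_k)\le\overline Y+\delta.$$

*Proof.* Put $m=M^N$ and enumerate $\Gamma$ along a fixed nearest-neighbour path. At the first point, let $h$ be an integer nearest to $t$. Keep this value as long as $|h-t|\le1$, and otherwise reset it to a nearest integer. Between consecutive resets, $t$ changes by an amount $\Delta>1/2$, while $h$ changes by at most $\Delta+1\le3\Delta$. So the variation of $h$ along the path is at most $3\gamma m$.

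The initial value of $h$ has polynomially many possibilities in $M$. For $0<\gamma<1$, the number of possible sequences of increments is at most
$$\gamma^{-3\gamma m}\Big(\sum_{i\in\mathbb Z}\gamma^{|i|}\Big)^m=e^{\vartheta(\gamma)m},\qquad\text{where }\lim_{\gamma\to0}\vartheta(\gamma)=0.$$

Fix a deterministic sequence $(h_k)$. By (I), the variables $Y(k,h_k)$ are independent within each of the $2^N$ parity classes of $k$. Hoeffding's inequality yields
$$\mathbb P\Big(\sum_kY(k,h_k)>(\overline Y+\delta)m\Big)\le2^Ne^{-cm},\qquad c=\frac{\delta^2}{2\cdot4^NB^2}.$$
Choose $\gamma$ with $\vartheta(\gamma)<c/2$. There are polynomially many cubes $\Gamma$, so a union bound and the Borel–Cantelli lemma finish the proof. □

We now introduce the quantities that determine $A$. For $z=(\xi,\sigma)\in\mathbb R^{2N}$, put
$$w_z(\zeta,j)=j\cdot\xi+\sigma\cdot\zeta-j\cdot\zeta=\xi\cdot\sigma-(j-\sigma)\cdot(\zeta-\xi).$$
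This function is affine in $z$. By (A1),
$$w_z(\zeta,a(y,s,\zeta))\le C_z-\tfrac\lambda2|\zeta|^p. \tag{2.5}$$

Let $Q$ be a cube. For $v\in W^{1,p}(Q)$, let $W_z(v,Q)$ be the mean on $Q$ of $w_z(\nabla v,a(y,v,\nabla v))$. We call $v$ an *$\eta$-solution* if
$$\operatorname{div}a(y,v,\nabla v)=\operatorname{div}G+\mu\quad\text{in }Q,\qquad\int_Q|G|^q+|\mu|(Q)\le\eta.$$
A $0$-solution is simply called a solution. For a nonempty compact interval $I$, define
$$J_z^\eta(Q,I)=\sup\{W_z(v,Q): v\text{ is an }\eta\text{-solution},\ v_Q\in I\}.$$
By the projection theorem, this is a universally measurable function of the restriction of $a$ to $\{y\in Q\}$. It satisfies
$$\xi\cdot\sigma\le J_z^\eta(Q,I)\le C_z,\qquad\lim_{\eta\downarrow0}J^\eta_z(Q,I)=J^0_z(Q,I). \tag{2.6}$$

To prove the lower bound, take an affine function $v_0$ with gradient $\xi$ and mean in $I$. Let $V$ be the space of functions in $W_0^{1,p}(Q)+\mathbb R$ with mean zero. There is $v\in v_0+V$ whose flux is orthogonal to $\nabla V$. It is a solution, and testing with $v-v_0$ gives $W_z(v,Q)=\xi\cdot\sigma$.

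To prove the limit, take almost maximizers for $\eta\to0$. They are bounded in $W^{1,p}(Q)$ by (2.5). Along a subsequence they converge weakly, and their gradients converge a.e. by [7]. The limit is therefore a solution with mean in $I$, and Fatou's lemma applies by (2.5).

Finally, set
$$J_z(L,K)=J_z^0(Q_L,[-KL,KL]),\qquad F(z)=\sup_{K>0}\ \liminf_{L\to\infty}\ \mathbb EJ_z(L,K). \tag{2.7}$$

**Lemma 2.5.** *The function $F$ is finite and convex. Almost surely, for every $z$, every $\Omega$, every admissible sequence and every open $U\subset\Omega$,*
$$\limsup_n\int_Uw_z(\nabla u_n,j_n)\,dx\le|U|F(z). \tag{2.8}$$
*On the same event, for every $z$ and $K$,*
$$\limsup_{L\to\infty}J_z(L,K)\le F(z). \tag{2.9}$$

*Proof.* First fix $z$, a rational $\delta>0$ and an integer $D$. Let $B$ bound $|J_z^\eta|$, and take $\gamma$ from Lemma 2.4. Choose an integer $K\ge2ND/\gamma$. By (2.7) and (2.6), we can choose $L\ge\rho$ and then $\eta>0$ so that
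$$Y(k,h)=J_z^\eta\big(Q_L^k,[KL(h-1),KL(h+1)]\big)$$
has expectation at most $F(z)+\delta$. This expectation is independent of $(k,h)$ by (S). We work on the event where Lemma 2.4 holds for these arrays, for all $\delta$ and $D$.

Let $U$ be a cube with sides parallel to the axes and closure in $\Omega$. Let $(u_n)$ be admissible, and take $D>\sup_n|\nabla u_n|_U$. Put $v_n(y)=u_n(\varepsilon_ny)/\varepsilon_n$. Up to a vanishing fraction of its volume, $U/\varepsilon_n$ is filled by cubes $Q_L^k$ indexed by a discrete cube $\Gamma_n$, whose side $M_n$ is of order $1/\varepsilon_n$.

Set $t_k=(v_n)_{Q_L^k}/(KL)$. Then $\min|t_k|=O(M_n)$. For large $n$, (2.3) gives
$$\sum_{k\sim k'}|t_k-t_{k'}|\le\frac{2ND}{K}M_n^N\le\gamma M_n^N. \tag{2.10}$$
Let $(h_k)$ be the integers provided by Lemma 2.4.

We claim that $v_n$ is an $\eta$-solution on all but $o(M_n^N)$ of these cubes. On each cube we may subtract from $G_n(\varepsilon_n\,\cdot)$ its mean, without changing its divergence. By compactness of $(G_n)$, the integrals of the $q$-th powers of these differences add up to $o(\varepsilon_n^{-N})$. The rescaled measures have total mass $O(\varepsilon_n^{1-N})$. This proves the claim.

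On each cube where $v_n$ is an $\eta$-solution, $W_z(v_n,Q_L^k)\le Y(k,h_k)$. On the remaining set we use (2.5). Hence the left side of (2.8) is at most $|U|(F(z)+2\delta)$. This proves (2.8) for cubes. For open sets it follows by exhaustion with finitely many disjoint cubes, again using (2.5).

Apply (2.8) on the unit cube, with $\varepsilon=1/L$, to rescaled almost maximizers of $J_z(L,K)$. These are bounded in $W^{1,p}$ by (2.5) and (2.6), so we get (2.9). By Fatou's lemma, the lower limit in (2.7) can now be replaced by an upper limit. Each $J_z(L,K)$ is convex in $z$, so $F$ is convex. It is finite by (2.6), hence continuous.

So far the exceptional event depends on $z$. We take the union of these events over rational $z$. Then (2.8) extends to all $z$ by continuity, and it implies (2.9) as before. □

Definition (2.7) allows nearly optimal solutions to lie at very different heights. We now show that they can be found at a prescribed height. The point is that they are almost flat, so Lemma 2.4 applies with narrow intervals.

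**Lemma 2.6.** *If $F$ is differentiable at $z$, then $J_z(n!,\beta)\to F(z)$ in $L^1(\mathbb P)$ for every $\beta>0$.*

*Proof.* Write $z=(\xi,\sigma)$ and $\zeta=\partial_\sigma F(z)$. By (2.5), there is $D$ such that $|\nabla v|_Q\le D$ whenever $W_z(v,Q)\ge F(z)-1$.

Fix $\beta>0$ and $\delta\in(0,1)$. Let $\gamma=\gamma(N,B,\delta)$, where $B$ bounds $|J_z^0|$, and put
$$\kappa=\min\{\delta,\ \beta\gamma/(16N)\}.$$
Choose $r\in(0,1)$ so that each point $z'=(\xi,\sigma')$ of the set $Z=\{(\xi,\sigma\pm re_i):1\le i\le N\}$ satisfies
$$F(z')\le F(z)+(\sigma'-\sigma)\cdot\zeta+\kappa r.$$
Then, for every cube $Q$ and every $v$,
$$\max_{z'\in Z}\big(W_{z'}(v,Q)-F(z')\big)\ge W_z(v,Q)-F(z)+r\,|(\nabla v)_Q-\zeta|_\infty-\kappa r. \tag{2.11}$$

By (2.7) and Fatou's lemma, there is $K_0$ with the following property. With positive probability, for infinitely many factorials $R$, there is a solution $v$ on $Q_R$ such that
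$$|v_{Q_R}|\le K_0R,\qquad W_z(v,Q_R)\ge F(z)-\kappa r. \tag{2.12}$$
We examine these solutions at two fixed scales, letting $R\to\infty$. At both scales, the first condition in (2.4) follows for large $R$ from (2.12) and Poincaré's inequality.

*The first scale.* For integers $K$ and $\ell\ge\rho$, consider
$$Y(k,h)=\max_{z'\in Z}\Big(J^0_{z'}\big(Q_\ell^k,[K\ell(h-1),K\ell(h+1)]\big)-F(z')\Big).$$
These variables are bounded independently of $K$ and $\ell$. Choose $K$ so large that the estimate (2.10) allows us to use Lemma 2.4 with tolerance $\kappa r$. By (2.9) and Fatou's lemma, we can then choose $\ell$ with $\mathbb EY(k,h)\le\kappa r$.

By Lemma 2.4, the average of the left side of (2.11) over the cubes $Q_\ell^k\subset Q_R$ is at most $2\kappa r$ for large $R$. Together with (2.12), this gives
$$\Big(\frac\ell R\Big)^N\sum_k\big|(\nabla v)_{Q_\ell^k}-\zeta\big|_\infty\le4\kappa. \tag{2.13}$$

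*The second scale.* Let $L$ be any multiple of $\ell$ such that
$$\beta L\ge1,\qquad 4N(D+|\zeta|)\,\ell/L\le\beta\gamma.$$
Large factorials $R$ are multiples of $L$. Put $M=R/L$ and
$$t_k=\frac{(v-\zeta\cdot y)_{Q_L^k}}{\beta L}.$$
The weight $\psi$ in (2.3) oscillates by at most $\ell/L$ on each cube of side $\ell$. Therefore (2.13) implies
$$\sum_{k\sim k'}|t_k-t_{k'}|\le\frac{2N}{\beta}\Big(4\kappa+\frac\ell L(D+|\zeta|)\Big)M^N\le\gamma M^N.$$

Let $I_{k,h}$ be the interval with centre $(\zeta\cdot y)_{Q_L^k}+\beta Lh$ and radius $\beta L$. It lies in an interval with integer centre and radius $2\beta L$. Hence, by (S),
$$\mathbb EJ_z^0(Q_L^k,I_{k,h})\le\mathbb EJ_z(L,2\beta).$$
Applying Lemma 2.4 to this array, we find that, with positive probability, for some large $R$,
$$F(z)-\delta\le W_z(v,Q_R)=M^{-N}\sum_kW_z(v,Q_L^k)\le\mathbb EJ_z(L,2\beta)+\delta.$$

The two extreme terms are deterministic, and every large factorial is an allowed value of $L$. Since $\delta$ and $\beta$ are arbitrary, $\liminf_n\mathbb EJ_z(n!,\beta)\ge F(z)$ for all $\beta>0$. On the other hand, $\mathbb E(J_z(n!,\beta)-F(z))^+\to0$ by (2.9). These two facts prove the lemma. □

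At a point $z$ of differentiability of $F$, write $\zeta_z=\partial_\sigma F(z)$ and $j_z=\partial_\xi F(z)$. Let $T$ be the set of all these pairs $(\zeta_z,j_z)$.

**Lemma 2.7.** *The set $T$ is monotone, and*
$$F(\xi,\sigma)=\xi\cdot\sigma-\inf_{(\zeta,j)\in T}(j-\sigma)\cdot(\zeta-\xi)\qquad\text{for all }(\xi,\sigma). \tag{2.14}$$

*Proof.* Let $z,z'$ be points of differentiability. By Lemma 2.6, there are $L_n\to\infty$ such that, almost surely,
$$J_z(L_n,1/n)\to F(z),\qquad J_{z'}(L_n,1/n)\to F(z').$$
Fix a realization for which these limits and Lemma 2.5 hold. Rescale almost maximizers to $U=(0,1)^N$, with $\varepsilon_n=1/L_n$. We obtain bounded sequences $u_n,u_n'$ in $W^{1,p}(U)$, with divergence-free fluxes and with means tending to zero. The first satisfies
$$\int_Uw_z(\nabla u_n,j_n)\,dx\to F(z),$$
and the second satisfies the same relation with $z'$. Along a subsequence, $u_n\rightharpoonup u$ and $j_n\rightharpoonup j$.

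Let $U'$ be a cube with closure in $U$. Applying (2.8) to $U'$ and to $U\setminus\overline{U'}$, we see that the mean of $w_z(\nabla u_n,j_n)$ on $U'$ tends to $F(z)$. Applying (2.8) on $U'$ with an arbitrary point in place of $z$ then shows that $(j_{U'},(\nabla u)_{U'})$ is a subgradient of $F$ at $z$. As $U'$ is arbitrary,
$$j=j_z,\qquad u(x)=\zeta_z\cdot(x-x_0),$$
where $x_0$ is the centre of $U$.

By the div–curl lemma, the nonnegative functions $C_z-w_z(\nabla u_n,j_n)$ converge in distributions to the constant $C_z-w_z(\zeta_z,j_z)$. Their integrals on $U'$ therefore converge as well, and
$$F(z)=w_z(\zeta_z,j_z).$$
Thus the tangent affine function of $F$ at $z$ is $\tilde z\mapsto w_{\tilde z}(\zeta_z,j_z)$. A finite convex function is the supremum of its tangent affine functions at points of differentiability. This proves (2.14).

In the same way, $u_n'\rightharpoonup\zeta_{z'}\cdot(x-x_0)$ with limit flux $j_{z'}$. Suppose that $\zeta_z\ne\zeta_{z'}$. The two limits then cross along a hyperplane $H$ through $x_0$, and (2.2) becomes
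$$-(j_z-j_{z'})\cdot\frac{\zeta_z-\zeta_{z'}}{|\zeta_z-\zeta_{z'}|}\int_H\varphi\,d\mathcal H^{N-1}\le0.$$
Hence $T$ is monotone. □

*Proof of Theorem 2.2.* Let $A$ be a maximal monotone extension of $T$. By (2.14), $F(\xi,\sigma)\le\xi\cdot\sigma$ on the graph of $A$. We work on the event of Lemma 2.5. For every admissible sequence and every open $U\subset\Omega$, (2.8) gives
$$\liminf_n\int_U(j_n-\sigma)\cdot(\nabla u_n-\xi)\,dx\ge0\qquad\text{whenever }\sigma\in A(\xi). \tag{2.15}$$

*The bounds.* Solve $\operatorname{div}j_n=0$ on the unit cube with boundary datum $\xi\cdot x$. Then $\int j_n\cdot\nabla u_n=\xi\cdot\int j_n$, and so $\|\nabla u_n\|_p\le C(1+|\xi|)$. By (A1) and Jensen's inequality, a cluster point $\sigma_\xi$ of $\int j_n$ satisfies (2.1). By (2.15), the pair $(\xi,\sigma_\xi)$ is monotonically related to the graph of $A$. Hence $\sigma_\xi\in A(\xi)$.

Now let $\sigma\in A(\xi)$ be arbitrary. If $\sigma\ne0$, monotonicity with $\xi'=\xi+(1+|\xi|)\sigma/|\sigma|$ gives $|\sigma|\le|\sigma_{\xi'}|$. Also $\sigma\cdot\xi\ge\sigma_{t\xi}\cdot\xi$ for $0<t<1$. Letting $t\uparrow1$, we obtain (2.1).

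*Statements* (a) *and* (b). Pass to a subsequence that realizes the lower limit in (a) and along which $j_n\cdot\nabla u_n\,dx$ converges weakly* to a measure $\nu$ on $\overline\Omega$. Since $\nu\ge-\Lambda\,dx$, its singular part is nonnegative. Let $\nu_{ac}$ be the density of its absolutely continuous part. Apply (2.15) on shrinking cubes, for a countable dense subset of the graph of $A$. We get
$$\nu_{ac}-j\cdot\nabla u\ge-\inf_{\xi\in\mathbb R^N,\ \sigma\in A(\xi)}(j-\sigma)\cdot(\nabla u-\xi)\quad\text{a.e.}$$
By maximality, the right side is nonnegative and vanishes exactly where $j\in A(\nabla u)$. Integration proves (a). In case (b), the div–curl lemma gives $\nu_{ac}=j\cdot\nabla u$, and the conclusion follows.

*Statement* (c). Let $u_n\in u+W_0^{1,p}(\Omega)$ solve
$$\operatorname{div}(j_n-j)=|u_n-u|^{p-2}(u_n-u).$$
This sequence is bounded by (A1). Let $(\tilde u,\tilde j)$ be a weak cluster point of $(u_n,j_n)$. By (b), $\tilde j\in A(\nabla\tilde u)$. Testing the limit equation with $\tilde u-u$ yields
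$$\int_\Omega(\tilde j-j)\cdot\nabla(\tilde u-u)+\int_\Omega|\tilde u-u|^p=0.$$
Hence $\tilde u=u$, which proves (c).

*Uniqueness.* Let $A'$ be maximal monotone and satisfy (b). Applying (c) to affine functions, and then (b) to both operators, shows that $A(\xi)\cap A'(\xi)\ne\emptyset$ for every $\xi$. Take $\sigma_1\in A(\xi_1)$, $\sigma_2\in A'(\xi_2)$, and a common value $\sigma$ at $(\xi_1+\xi_2)/2$. Then
$$(\sigma_1-\sigma)\cdot(\xi_1-\xi_2)\ge0,\qquad(\sigma-\sigma_2)\cdot(\xi_1-\xi_2)\ge0. \tag{2.16}$$
Adding these inequalities and using maximality gives $A=A'$. □

**Remark 2.8.** The proof applies to every maximal monotone extension of $T$, so $T$ has only one. By (2.6) and (2.14), the homogenized operator is therefore given by
$$\sigma\in A(\xi)\iff F(\xi,\sigma)=\xi\cdot\sigma,$$
with $F$ defined in (2.7).

## 3. Applications

### 3.1. Parametric hemivariational inequalities

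Let $X=W^{1,p}(\Omega)$ and $g\in X^*$. Let $l\colon\Omega\times\mathbb R^2\to\mathbb R$ be a Borel function, upper semicontinuous in its last two variables, with
$$|l(x;s,t)|\le C(1+|s|^{p-1})|t|.$$
Let $\Phi_n,\Phi\colon X\to\mathbb R\cup\{\infty\}$ be proper and satisfy:

(M1) $\liminf_n\Phi_n(v_n)\ge\Phi(v)$ whenever $v_n\rightharpoonup v$;

(M2) every $v$ is the strong limit of a sequence with $\limsup_n\Phi_n(v_n)\le\Phi(v)$;

(M3) $\Phi_n(v+\varphi)\le\Phi_n(v)$ for all $v\in X$ and $0\le\varphi\in C_c^\infty(\Omega)$.

The first two conditions are those of [8, Corollary 3.3]. The third allows lower obstacles and arbitrary functionals of the boundary trace. In particular, it allows Dirichlet, Neumann, mixed and Signorini conditions. Consider the following problems.

$(\mathrm{HVI})_n$ Find $u_n\in X$ such that, for all $v\in X$,
$$f_{\varepsilon_n}(u_n,v)+\int_\Omega l(x;u_n,v-u_n)\,dx+\Phi_n(v)\ge\Phi_n(u_n)+\langle g,v-u_n\rangle.$$

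(HVI) Find $u\in X$ and a measurable selection $j$ of $A(\nabla u)$ such that, for all $v\in X$,
$$\int_\Omega j\cdot\nabla(v-u)\,dx+\int_\Omega l(x;u,v-u)\,dx+\Phi(v)\ge\Phi(u)+\langle g,v-u\rangle.$$

**Corollary 3.1.** *Under the hypotheses of Theorem 2.2, the following holds almost surely for all data as above. If $\varepsilon_n\to0$, $u_n$ solves $(\mathrm{HVI})_n$ and $u_n\rightharpoonup u$, then $u$ solves* (HVI).

*Proof.* Since $\Phi_n$ is proper, $\Phi_n(u_n)$ is finite. Testing with $u_n+\varphi$, where $\varphi\ge0$, and using (M3), we find that
$$-\operatorname{div}j_n-g+C(1+|u_n|^{p-1})$$
is a nonnegative distribution in $\Omega$. It is bounded in $W^{-1,q}(\Omega)$, so it is a measure whose mass is locally bounded, uniformly in $n$. Thus $(u_n)$ is admissible. Along a subsequence, $j_n\rightharpoonup j$.

Test with the sequence given by (M2) for a point where $\Phi$ is finite. By (M1), this gives $\Phi(u)<\infty$. Next test with the sequence given by (M2) for $u$. The terms containing $l$ and $g$ tend to zero, and we obtain
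$$\limsup_n\int_\Omega j_n\cdot\nabla(u_n-u)\,dx\le0.$$
Theorem 2.2(a) gives $j\in A(\nabla u)$ and $\int j_n\cdot\nabla u_n\to\int j\cdot\nabla u$.

Finally, test with the sequence given by (M2) for an arbitrary $v$. Since $u_n\to u$ in $L^p$, Fatou's lemma applies to the term containing $l$. Passing to the upper limit gives (HVI). □

**Corollary 3.2.** *In Corollary 3.1, let $l(x;s,t)=|s|^{p-2}st$, and let $\Phi_n=\Phi$ be proper, convex, lower semicontinuous and satisfy* (M3). *Then $(\mathrm{HVI})_n$ has solutions, and* (HVI) *has exactly one solution $u$. Almost surely, for every $\varepsilon_n\to0$, every sequence of solutions converges to $u$, weakly in $W^{1,p}(\Omega)$ and strongly in $L^p(\Omega)$.*

*Proof.* The problems are pseudomonotone and uniformly coercive, so solutions exist and are uniformly bounded. Their weak cluster points solve (HVI) by Corollary 3.1. Adding the inequalities for two solutions of (HVI), and using the monotonicity of $A$ and the strict monotonicity of $|s|^{p-2}s$, shows that the solutions coincide. □

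### 3.2. Coefficients without spatial structure

For coefficients periodic in the unknown, Lemma 2.3 also gives compactness with no assumption on the oscillations in $x$. This covers $a(x/\varepsilon_n,u/\delta_n,\nabla u)$ for any ratio of the two scales.

**Theorem 3.3.** *Let $a_n(x,s,\xi)$ satisfy* (A1) *and* (A2) *on $\Omega$ with fixed constants, and* (A3) *with arbitrary constants $\Lambda_n$. Suppose that $a_n$ is periodic in $s$ with period $\delta_n\to0$.*

*Then there are a subsequence and maximal monotone operators $A(x,\cdot)$, defined for a.e. $x$ and with jointly measurable graph, that have the following property. If, along any further subsequence,*
$$u_n\rightharpoonup u,\qquad j_n=a_n(x,u_n,\nabla u_n)\rightharpoonup j,\qquad\sup_n\|\operatorname{div}j_n\|_{L^q}<\infty,$$
*then $j\in A(x,\nabla u)$ a.e.*

*Proof.* For $\xi\in\mathbb Q^N$ and $m\in\mathbb N$, let $v_n\in\xi\cdot x+W_0^{1,p}(\Omega)$ solve
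$$\operatorname{div}a_n(x,v_n,\nabla v_n)=m|v_n-\xi\cdot x|^{p-2}(v_n-\xi\cdot x).$$
Testing with $v_n-\xi\cdot x$ gives $\|\nabla v_n\|_p^p+m\|v_n-\xi\cdot x\|_p^p\le C(\xi)$. Choose one subsequence along which, for all $\xi$ and $m$, these functions and their fluxes converge weakly, to $v^m_\xi$ and $j^m_\xi$.

Adding a multiple of $\delta_n$ to $v_n$ does not change its flux. Hence Lemma 2.3(ii) applies, and every pair $(u,j)$ as in the statement satisfies
$$(j-j_\xi^m)\cdot(\nabla u-\nabla v_\xi^m)\ge0\quad\text{a.e.} \tag{3.1}$$

As $m\to\infty$, we have $v_\xi^m\rightharpoonup\xi\cdot x$ and, along a subsequence, $j_\xi^m\rightharpoonup\sigma_\xi$. Let $0\le\varphi\in C_c^\infty(\Omega)$. Testing the equation satisfied by $(v_\xi^m,j_\xi^m)$ with $\varphi(v_\xi^m-\xi\cdot x)$ gives
$$\limsup_m\int_\Omega\varphi\,j_\xi^m\cdot(\nabla v_\xi^m-\xi)\,dx\le0. \tag{3.2}$$
Multiply (3.1) by $\varphi$, integrate and let $m\to\infty$. By (3.2),
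$$(j-\sigma_\xi)\cdot(\nabla u-\xi)\ge0\quad\text{a.e.} \tag{3.3}$$
Now take $(u,j)=(v^m_{\xi'},j^m_{\xi'})$ in (3.3) and use (3.2) again. This shows that $\xi\mapsto\sigma_\xi(x)$ is monotone on $\mathbb Q^N$ for a.e. $x$. Define
$$A(x,\zeta)=\{j:\ (j-\sigma_\xi(x))\cdot(\zeta-\xi)\ge0\text{ for all }\xi\in\mathbb Q^N\}.$$

A monotone map on a dense subset of $\mathbb R^N$ is locally bounded, so the closure of its graph has full domain. The midpoint argument (2.16) then shows that $A(x,\cdot)$ is monotone. It contains the pairs $(\xi,\sigma_\xi(x))$ and every pair monotonically related to them, so it is maximal. Its graph is measurable by definition, and (3.3) is the required inclusion. □

### 3.3. Two examples

**Example 3.4.** Let $p=2$ and $a(y,s,\xi)=\alpha(s-y_1)\xi$, where $\alpha$ is positive, Lipschitz, $1$-periodic and nonconstant. For every $\theta$, the function $u_\varepsilon=x_1+\varepsilon\theta$ has the constant flux $\alpha(\theta)e_1$. By Theorem 2.2(b),
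$$A(e_1)\supset[\min\alpha,\max\alpha]\,e_1.$$
Thus equations that are isotropic and linear in the gradient can have a multivalued limit.

For coefficients independent of $s$, stationarity and ergodicity suffice in the classical theory [21]. Here they do not. The construction below is related to the planar vector fields without asymptotic direction of Bakhtin and Li [4].

**Proposition 3.5.** *Let $p=2$ and $N\ge1$. There is a $\mathbb Z^{N+1}$-stationary ergodic coefficient satisfying* (A1)–(A3) *with the following property. Almost surely, no family of solutions $u_\varepsilon\in H^1(\Omega)$ of*
$$\int_\Omega a_\varepsilon(x,u_\varepsilon,\nabla u_\varepsilon)\cdot\nabla v\,dx+\int_\Omega u_\varepsilon v\,dx=0\qquad\text{for all }v\in H^1(\Omega) \tag{3.4}$$
*converges in $L^2(\Omega)$ as $\varepsilon\to0$.*

*Proof.* Choose primes $R_k$, $k\ge1$, with $R_{k+1}\ge2k^4R_k$. Let $\theta_k$ be independent and uniform on $\mathbb Z/R_k\mathbb Z$. The hyperplanes of generation $k$ are given by
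$$s-(-1)^ky_1\in\theta_k+R_k\mathbb Z.$$
For $(i,m)\in\mathbb Z^2$, let $\kappa(i,m)$ be the largest $k$ such that
$$\operatorname{dist}\big(m-(-1)^ki,\ \theta_k+R_k\mathbb Z\big)\le2,$$
and let it be zero if there is no such $k$. It is almost surely finite, because $\sum1/R_k<\infty$.

Put $b(y,m)=2(-1)^{\kappa(\lfloor y_1\rfloor,m)}$ for integers $m$, interpolate linearly in the second variable, and set
$$a(y,s,\xi)=\xi-b(y,s)e_1.$$
This coefficient satisfies (A1)–(A3) and (S). It is ergodic, because the unit translation in $s$ acts ergodically on $\prod_k\mathbb Z/R_k\mathbb Z$, by the Chinese remainder theorem.

The probability that $\kappa(i,m)>k$ for some $|i|,|m|\le k^2R_k+1$ is $O(k^{-2})$. Therefore, almost surely and for all large $k$, we have $b=2(-1)^k$ on the hyperplanes of generation $k$ within the region $|y_1|,|s|\le k^2R_k$.

Let $\varepsilon_k=1/(kR_k)$. After rescaling, these hyperplanes have vertical spacing $1/k$, and the region becomes $|x_1|,|s|\le k$. So for every $\theta\in\mathbb R$ there are constants $c_k\to\theta$ such that, for large $k$, the function $(-1)^kx_1+c_k$ has constant flux $-(-1)^ke_1$ in $\Omega$.

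Solutions of (3.4) exist and are bounded in $H^1(\Omega)$. Suppose that $u_{\varepsilon_k}\to u$ in $L^2(\Omega)$. Let $j^+$ and $j^-$ be weak cluster points of the fluxes for even and odd $k$, respectively. Lemma 2.3(ii) gives
$$(j^++e_1)\cdot(\nabla u-e_1)\ge0,\qquad(j^--e_1)\cdot(\nabla u+e_1)\ge0\quad\text{a.e.}$$
By (3.4), $\int j^\pm\cdot\nabla v=-\int uv$ for all $v\in H^1(\Omega)$. Integrate the two inequalities and add them, using this identity with $v=u$ and $v=x_1$. We obtain
$$-2\int_\Omega u^2\,dx-2|\Omega|\ge0,$$
which is impossible. □

## 4. Concluding remarks

Theorem 2.2(a) is a form of pseudomonotonicity for the whole family (1.1), valid along admissible sequences. It replaces the closeness condition of [8], and the limit problem is now constructed rather than assumed. By part (c), every solution of the limit equation is attained after a vanishing change of the load.

Condition (I) enters only through the exponential estimate in Lemma 2.4. Proposition 3.5 shows why some such condition is needed: a graph can follow a part of the medium that has very small volume.

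Condition (A3) and the scalar nature of the unknown are used in Lemma 2.3. We do not know whether mere continuity in $s$ suffices. We have also not proved that $A$ is strictly monotone. Consequently, without a strictly monotone lower-order term, we show that all cluster points solve the homogenized problem, but not that there is only one.
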